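\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,paralist}
\usepackage[T1]{fontenc}

\title{Solving Parity Games with Random Universal Trees of Almost Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\begin{document}

\maketitle

\begin{abstract}
We give a randomised algorithm that solves parity games with $n$ vertices, $m$ edges, and $d\leq\log_2n$ priorities in expected time $\Oo(mn^{2.2})$, where the best bound known to us was $\Oo(mn^{2.38})$.
It lowers the exponent of succinct progress measures for every constant ratio $d/\log_2n$.
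For $d=\omega(\log n)$ it runs, with bounded error, in time $\Oo(mn^{0.45+\log_2(d/\log_2n)}/d)$.
This is $n$ times less than the bound of Parys and Wi\k{a}cek, although in that range the recent polynomial-time algorithms are asymptotically faster.

The algorithm rests on a theorem about trees.
An $n$-universal tree of height $h$ is known to need $g(n,h)$ leaves, where $g(n,h)$ counts the $h$-tuples of positive integers with product at most $n$.
We construct a random tree with only $g(2n,h)$ leaves into which each fixed tree of height $h$ with $n$ leaves embeds with probability at least $1/2$.
Among random trees this is optimal up to a factor of $\Oo(h)$.
For $h\sim\delta\log_2n$ the optimal exponent is exactly $\min_{s>1}(s+\delta\log_2\zeta(s))$.
We also show that trees chosen independently of the game have to be $(\floor{n/2}+1)$-universal even when priorities are in vertices.
\end{abstract}

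\section{Introduction}

Parity games are the combinatorial core of many problems in verification and synthesis.
In particular, deciding their winner is equivalent in polynomial time to model checking for the modal $\mu$-calculus~\cite{EJS01}.
The games met in applications often have far fewer priorities than vertices.

Calude, Jain, Khoussainov, Li, and Stephan~\cite{calude} showed that a game with $n$ vertices, $m$ edges, and $d$ priorities can be solved in quasi-polynomial time, and in time $\Oo(n^5)$ in the benchmark case $d\leq\log_2n$.
The succinct progress measures of Jurdzi\'nski and Lazi\'c~\cite{JL} brought the latter bound down to $\Oo(mn^{2.38})$.
For $d=\omega(\log n)$, Parys and Wi\k{a}cek~\cite{PW} sharpened the analysis of this method to $\Oo(mn^{1.45+\log_2(d/\log_2n)}/d)$, noting that their arguments give no asymptotic gain for $d=\Oo(\log n)$.
Polynomial-time algorithms for all $d$ have appeared recently:
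Comin~\cite[Corollary~3]{comin}, building on work of OpenAI and of Hajiaghayi and Mittal, obtains the bound $\Oo(m+n^{40}(d+1))$.
Given its degree, progress measures still yield better bounds unless $d/\log_2n$ exceeds a very large constant.

The cost of a progress measure algorithm is governed by the width (the number of leaves) of a \emph{universal tree}, an ordered tree containing all ordered trees of height $h=d/2$ and width $n$~\cite{fijalkow}.
Such trees also underlie attractor-based algorithms~\cite{JMT}, a variant of strategy iteration~\cite{KL}, and algorithms for more general winning conditions~\cite{HJP}.
Fijalkow~\cite{fijalkow} and Czerwi\'nski et al.~\cite{CDFJLP} proved that their width is at least
\begin{align*}
	g(n,h)=\bigl|\{(i_1,\dots,i_h)\in\{1,2,\dots\}^h : i_1\cdots i_h\leq n\}\bigr|.
\end{align*}
The standard construction exceeds this bound by a factor that can be almost linear in $n$.
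This factor is the price it pays for the left-to-right order.
If embeddings may permute children, then $g(n,h)$ leaves suffice, because the $i$-th widest subtree below the root has at most $n/i$ leaves.

Our main result says that the order costs almost nothing if it is chosen at random.
We take the unordered tree with $g(2n,h)$ leaves and shuffle its children, using one random permutation per level.
Each fixed ordered tree of height $h$ and width $n$ then embeds into it with probability at least $1/2$ (Theorem~\ref{thm:embedding}).
The lower bound extends to random trees, so this determines their optimal width up to a factor of $\Oo(h)$ for all $n$ and $h$, and up to a factor logarithmic in $h$ for most $n$ (Theorem~\ref{thm:width}).

Solving one game requires embedding only one tree, so we obtain faster randomised algorithms (Theorem~\ref{thm:algorithm}).
For $d\leq\log_2n$ the expected running time is $\Oo(mn^{2.2})$, and the exponent of Jurdzi\'nski and Lazi\'c decreases for every constant ratio $d/\log_2n$.
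For $d=\omega(\log n)$, allowing bounded error, we divide the bound of Parys and Wi\k{a}cek by $n$.

Finally, Parys and Wi\k{a}cek point out that universal trees were proved necessary only for games with priorities on edges.
With priorities in vertices, they use this to replace $n$ by $n/2$.
We show that no further saving of this kind is possible:
a tree chosen independently of the game, whether fixed or random, has to be $(\floor{n/2}+1)$-universal (Theorem~\ref{thm:necessity}).

\section{Preliminaries}

\paragraph{Parity games.}

A \emph{parity game} consists of a directed graph $(V,E)$ without sinks, a partition of $V$ between players Even and Odd, and a \emph{priority} $\pi(v)\in\{1,\dots,d\}$ for each vertex, where $d$ is even.
We put $n=|V|$ and $m=|E|$, and we assume that $n\geq2$ and $d\leq2n$.
The players build an infinite path, each edge being chosen by the owner of its source.
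Even wins if the largest priority seen infinitely often is even, and otherwise Odd wins.
The \emph{winning set} of a player consists of the vertices from which that player can force a win.
The two winning sets partition $V$, and each player wins on their set by a \emph{positional} strategy, which fixes one outgoing edge in each of their vertices~\cite{EJ91}.

The \emph{dual} game is obtained by swapping the owners and subtracting $1$ from all priorities; this swaps the winning sets.
For this reason we allow priority $0$ in the definitions and lemmata on progress measures.
Running times refer to a word RAM that can draw uniformly random integers from a given range.

\paragraph{Trees and random universal trees.}

A \emph{tree} of height $h$ is a finite rooted tree with all leaves at depth $h$ and with the children of each node ordered from left to right.
This orders all nodes of any given depth, and we write $x<y$ if $x$ is to the left of $y$.
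The \emph{width} $|T|$ of a tree $T$ is the number of its leaves.
An \emph{embedding} between trees of equal height is an injective map on nodes that preserves the root, the child relation, and the order of siblings.

A tree of height $h$ is \emph{$n$-universal} if all trees of height $h$ and width at most $n$ embed into it.
A random tree $T$ of height $h$ is \emph{$n$-universal with probability $q$} if each fixed tree of height $h$ and width at most $n$ embeds into $T$ with probability at least $q$.
We write $\rho(n,h)$ for the infimum of $\Ex|T|$ over such random trees with $q=1/2$.
For any $q>0$, gluing $\ceil{1/q}$ independent copies of $T$ at the root raises the probability to at least $1-1/e$, so
\begin{align}\label{eq:glue}
	\rho(n,h)\leq\ceil{1/q}\cdot\Ex|T|.
\end{align}

\paragraph{Progress measures.}

Let $T$ be a tree of height $d/2$.
For a priority $p\in\{0,\dots,d\}$ put $\lev(p)=\ceil{(d-p)/2}$.
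For leaves $x,y$ whose ancestors at depth $\lev(p)$ are $\hat x,\hat y$, we write $x\to_py$ if $p$ is even and $\hat x\geq\hat y$, or $p$ is odd and $\hat x>\hat y$.
These relations are preserved by embeddings.
They are also \emph{monotone}: $x'\geq x\to_py\geq y'$ implies $x'\to_py'$.

Let $\mu$ map a set $W\subseteq V$ to leaves of $T$.
An edge $(v,u)$ is \emph{progressive} if $v,u\in W$ and $\mu(v)\to_{\pi(v)}\mu(u)$.
We call $\mu$ a \emph{progress measure} if each vertex of Even in $W$ has a progressive outgoing edge, and each vertex of Odd in $W$ has only progressive outgoing edges.
We use the following standard facts.

\begin{lemma}[\cite{EJ91,Jur00,JL,fijalkow}]\label{lem:known}
\begin{compactenum}[(a)]
\item	Even wins from the domain of any progress measure by following progressive edges.
\item	There is a progress measure, into some tree of height $d/2$, whose domain is the winning set of Even.
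\item	For every tree $T$ of height $d/2$, the \emph{lifting algorithm} computes a progress measure into $T$ whose domain contains the domain of every progress measure into $T$.
	It performs $\Oo(m|T|)$ \emph{leaf operations}: finding the leftmost leaf, comparing two leaves, and finding for given $y,p$ the leftmost $x$ with $x\to_py$, if there is one.
\end{compactenum}
\end{lemma}

Item (c) is usually stated for universal trees, but it does not depend on universality.
The algorithm starts with all vertices at the leftmost leaf.
It repeatedly moves a vertex that violates its condition to the right as far as its successors require, and discards the vertex if no leaf is suitable.
Each vertex moves at most $|T|$ times, and by monotonicity it never passes its value in any progress measure into $T$.

\section{On the width of random universal trees}

Let $U_1,U_2,\dots$ be independent and uniformly distributed in $(0,1)$, and write $i\prec i'$ if $U_i<U_{i'}$.
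We call $\prec$ a \emph{random order} of the positive integers.
Take independent random orders $\prec_1,\dots,\prec_h$.
The \emph{shuffled divisor tree} $\Dd(N,h)$ has as its nodes at depth $\ell\leq h$ all tuples $(i_1,\dots,i_\ell)$ of positive integers with product at most $N$.
The parent of a tuple is obtained by deleting its last entry, and siblings at depth $\ell$ are ordered by applying $\prec_\ell$ to their last entries.
The width of $\Dd(N,h)$ is always $g(N,h)$.
In this section we prove two theorems.

\begin{theorem}\label{thm:embedding}
For all integers $N,h\geq1$ and every tree $t$ of height $h$,
\begin{align*}
	\Pr[\,t\text{ embeds into }\Dd(N,h)\,]\geq1-\frac{|t|}{N+1}.
\end{align*}
\end{theorem}

Let $\zeta(s)=\sum_{i\geq1}i^{-s}$, and for $\delta>0$ let $\varphi(\delta)=\min_{s>1}\bigl(s+\delta\log_2\zeta(s)\bigr)$.

\begin{theorem}\label{thm:width}
\begin{compactenum}[(a)]
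\item	For all $n,h\geq1$,
	\begin{align*}
		\tfrac12\,g(n,h)\leq\rho(n,h)\leq g(2n,h)\leq(2h+1)\cdot g(n,h).
	\end{align*}
\item	For all integers $h,M,K\geq1$, all but at most $M/K$ integers $n\in[M,2M)$ satisfy $\rho(n,h)\leq8K\log_2(2h+1)\cdot g(n,h)$.
\item	If $h=(\delta+o(1))\log_2n$ for a constant $\delta>0$, then both $\rho(n,h)$ and $g(n,h)$ are $n^{\varphi(\delta)+o(1)}$.
\item	If $h=\omega(\log n)$ and $h\leq n$, then $\rho(n,h)=\Oo(n^{1.45+\log_2(h/\log_2n)})$.
\end{compactenum}
\end{theorem}

We first set these bounds against the deterministic ones.
In the situation of (d), Parys and Wi\k{a}cek~\cite{PW} have $2.45$ in place of $1.45$.
In the situation of (c), the trees of~\cite{JL,fijalkow,PW} have width $n^{\varphi_0(\delta)+o(1)}$, where
\begin{align*}
	\varphi_0(\delta)=1+\log_2(1+\delta)+\delta\log_2(1+1/\delta);
\end{align*}
see~\cite[Lemma~6]{JL}.
For $s=1+\log_2(1+\delta)$ we have $\zeta(s)<\sum_{j\geq0}2^j2^{-js}=1+1/\delta$, so $\varphi(\delta)<\varphi_0(\delta)$ for every $\delta>0$.

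The unordered tree behind $\Dd(N,h)$ is not new.
It is read off the recurrence $g(n,h)=\sum_{i\leq n}g(\floor{n/i},h-1)$, by which $g$ is defined in~\cite{fijalkow,CDFJLP}, and related recurrences for unordered trees go back to Goldberg and Lifschitz~\cite{GL}.
What is new is the analysis of the random order, which comes down to a statement about a single node.
For reals $p_1,\dots,p_a>0$ let
\begin{align*}
	\cost_\prec(p_1,\dots,p_a)=\min_{i_1\prec\dots\prec i_a}\ \max_{j\leq a}\ i_jp_j.
\end{align*}
This is the least $C$ for which items of sizes $p_1,\dots,p_a$ fit, in this order and one per bin, into bins of sizes $C,C/2,C/3,\dots$ arranged according to $\prec$.
It is at most $a\max_jp_j$.

\begin{lemma}\label{lem:key}
For a random order $\prec$ and all $p_1,\dots,p_a>0$,
\begin{align*}
	\Ex\,\cost_\prec(p_1,\dots,p_a)\leq p_1+\dots+p_a.
\end{align*}
\end{lemma}

For example, $\cost_\prec(3,2)$ is $4$ if $1\prec2$ and is $6$ otherwise, so its mean is exactly $5$.
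By considering also $(2,3)$ we see that no fixed order satisfies the inequality.
The constant $1$ in the lemma is essential, because any larger constant would be raised to the power $h$.

To prove the lemma we study how much room remains after the items are placed.
For $k=(k_1,\dots,k_a)\in\Nat^a$, where $0\in\Nat$, a \emph{$k$-chain} is a sequence $i_1\prec\dots\prec i_a$ with $i_j\leq k_j$ for all $j$.
Let $L(k)$ be the least value of $U_{i_a}$ over all $k$-chains, and let $L(k)=1$ if there is no $k$-chain.
For the empty tuple we put $L()=0$.
If a $k$-chain exists, the minimum is attained by the \emph{greedy} chain, in which $i_j$ is the $\prec$-first element of $\{1,\dots,k_j\}$ after $i_{j-1}$ (for $j=1$, simply the first).
Define
\begin{align*}
	F(k)=\Pr[L(k)<1],&&X(k)=\Ex[1-L(k)].
\end{align*}
Let also $R(b)=\max_{i\leq b}U_i$, with $R(0)=0$.
We write $z^+=\max(z,0)$, we denote the $j$-th unit vector by $e_j$, and we put $\one_S=\sum_{j\in S}e_j$.

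We need three auxiliary lemmata.
The first says that the last item may as well be placed from the right.

\begin{lemma}\label{lem:symmetry}
For $a\geq1$, the value $X(k)$ is invariant under permutations of the entries of $k$, and
\begin{align}\label{eq:two-sided}
	X(k)=\Ex\bigl[\bigl(R(k_a)-L(k_1,\dots,k_{a-1})\bigr)^+\bigr].
\end{align}
\end{lemma}

\begin{proof}
Let $I$ be the set of tuples $(i_1,\dots,i_a)$ of pairwise distinct positive integers with $i_j\leq k_j$, and let $\Sigma=\{x\in(0,1)^a:\sum_jx_j<1\}$.
Fix a tuple in $I$ and values $U_{i_1}<\dots<U_{i_a}$.
Put $J_1=(0,U_{i_1})$ and $J_j=(U_{i_{j-1}},U_{i_j})$ for $j\geq2$, and let $x_j$ be the length of $J_j$.
The passage from these values to $x$ is a volume-preserving bijection onto $\Sigma$.
The tuple is the greedy chain if and only if, for each $i$ outside the tuple, $U_i$ avoids all intervals $J_j$ with $k_j\geq i$.
In that case $1-L(k)=1-\sum_jx_j$.
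Since the intervals are disjoint,
\begin{align}\label{eq:integral}
	X(k)=\sum_{(i_1,\dots,i_a)\in I}\int_\Sigma\Bigl(1-\sum_jx_j\Bigr)
	\prod_{i\notin\{i_1,\dots,i_a\}}\Bigl(1-\sum_{j:\,k_j\geq i}x_j\Bigr)\,dx.
\end{align}
A permutation of the $k_j$ can be undone by permuting the $i_j$ and the $x_j$ in the same way, which proves the first claim.

Now consider the event $L(k_1,\dots,k_{a-1})<R(k_a)$.
On this event let $(i_1,\dots,i_{a-1})$ be the greedy $(k_1,\dots,k_{a-1})$-chain, and let $i_a\leq k_a$ satisfy $U_{i_a}=R(k_a)$.
Again we have a tuple in $I$ with $U_{i_1}<\dots<U_{i_a}$.
Keep $J_1,\dots,J_{a-1}$ as before, but take $J_a=(U_{i_a},1)$.
The lengths again parametrise $\Sigma$ in a volume-preserving way, and a given tuple is selected under the same avoidance condition.
Moreover, $R(k_a)-L(k_1,\dots,k_{a-1})=1-\sum_jx_j$.
Thus the right side of~\eqref{eq:two-sided} is also given by~\eqref{eq:integral}.
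\qed\end{proof}

\begin{lemma}\label{lem:super}
For all $k\in\Nat^a$ we have
\begin{align}
	X(k)&\geq1-\sum_{j=1}^a\frac{1}{k_j+1},\label{eq:room}\\
	X(k+e_j+e_l)-X(k+e_l)&\geq X(k+e_j)-X(k)\qquad\text{for }j\neq l.\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
We have $(R-L)^+\geq(1-L)-(1-R)$ and $\Ex[1-R(b)]=1/(b+1)$.
Hence~\eqref{eq:two-sided} gives $X(k)\geq X(k_1,\dots,k_{a-1})-1/(k_a+1)$, and~\eqref{eq:room} follows by induction from $X()=1$.

In~\eqref{eq:super} we may assume by symmetry that $l=a$.
Fix all $U_i$ and let $z=R(k_a)-L(k_1,\dots,k_{a-1})$.
Incrementing $k_j$ decreases $L$ by some $\alpha\geq0$ and leaves $R$ unchanged.
Incrementing $k_a$ increases $R$ by some $\beta\geq0$ and leaves $L$ unchanged.
By convexity, $(z+\alpha+\beta)^+-(z+\beta)^+\geq(z+\alpha)^+-z^+$.
It remains to take expectations and use~\eqref{eq:two-sided}.
\qed\end{proof}

The next lemma recovers $F$ from $X$.
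Its proof is an instance of the Margulis--Russo differentiation formula~\cite{russo}.

\begin{lemma}\label{lem:identity}
Let $k\in\Nat^a$ with $a\geq1$, and let $A_i=\{j:k_j\geq i\}$. Then
\begin{align*}
	F(k)=X(k)+\sum_{i\geq1}\bigl(X(k)-X(k-\one_{A_i})\bigr).
\end{align*}
\end{lemma}

\begin{proof}
For $z\in[0,1]$ let $Q_k(z)=\Pr[L(k)<z]$, so that $F(k)=Q_k(1)$ and $X(k)=\int_0^1Q_k(z)\,dz$.
Let $b=\max_jk_j$; the terms of the sum with $i>b$ vanish.
For $S\subseteq\{1,\dots,b\}$ let $\Phi(S)$ be the probability that $S$, ordered uniformly at random, contains a $k$-chain.
Conditioned on $\{i\leq b:U_i<z\}=S$, the order on $S$ is uniform.
Therefore $Q_k(z)=P(z,\dots,z)$, where
\begin{align*}
	P(z_1,\dots,z_b)=\sum_{S\subseteq\{1,\dots,b\}}\Phi(S)\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i).
\end{align*}
As $P$ is affine in each variable, $z_i\cdot\partial P/\partial z_i=P-P|_{z_i=0}$.
Setting $z_i=0$ amounts to deleting the integer $i$.
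After we decrement all integers greater than $i$, the $k$-chains that avoid $i$ become exactly the $(k-\one_{A_i})$-chains.
Hence
\begin{align*}
	\bigl(zQ_k(z)\bigr)'=Q_k(z)+\sum_{i=1}^b\bigl(Q_k(z)-Q_{k-\one_{A_i}}(z)\bigr),
\end{align*}
and integration over $[0,1]$ gives the claim.
\qed\end{proof}

We can now prove Lemma~\ref{lem:key}.
We interpolate $X$ between integer points by the Lov\'asz extension~\cite{lovasz}, taken in the coordinates $1/(k_j+1)$, and we bound the slope of the result by the greedy argument of Edmonds~\cite{edmonds}.

\begin{proof}[Lemma~\ref{lem:key}]
For a real $C>0$ let $k=k(C)$ be given by $k_j=\floor{C/p_j}$.
Then
\begin{align*}
	\Pr[\cost_\prec(p_1,\dots,p_a)\leq C]=F(k(C)),
\end{align*}
and this is $0$ for $C<C_0$, where $C_0=\max_jp_j$.
For $C\geq C_0$ all $k_j$ are positive, and we define $u_j=u_j(C)\in(0,1]$ by
\begin{align}\label{eq:u}
	\frac{p_j}{C}=\frac{u_j}{k_j}+\frac{1-u_j}{k_j+1},&&\text{that is,}&&Cu_j=k_j(k_j+1)p_j-k_jC.
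\end{align}
For $\theta\in(0,1)$ let $S_\theta=\{j:u_j>\theta\}$, and put
\begin{align*}
	G(C)=C\int_0^1X(k-\one_{S_\theta})\,d\theta.
\end{align*}
We establish four properties of $G$ on $[C_0,\infty)$.

First, $G$ is continuous.
When $C$ tends to a multiple $ip_j$ from below, we have $k_j=i-1$ and $u_j\to0$.
At this multiple and when tending to it from above, we have $k_j=i$ and $u_j\to1$.
So for each $\theta$ the $j$-th entry of $k-\one_{S_\theta}$ equals $i-1$ in a neighbourhood of $ip_j$.
Away from multiples of $p_j$, the number $k_j$ is locally constant and $u_j$ is continuous.
Thus, around any given $C$, the vector $k-\one_{S_\theta}$ is locally constant for all but finitely many $\theta$.
Continuity follows by bounded convergence.

Second, $G(C_0)=0$.
Indeed, if $p_j=C=C_0$, then $k_j=u_j=1$.
The $j$-th entry of $k-\one_{S_\theta}$ is then $0$ for all $\theta$, so no chain exists.

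Third, \eqref{eq:room} and~\eqref{eq:u} give
\begin{align}\label{eq:G-lower}
	G(C)\geq C\Bigl(1-\sum_j\Bigl(\frac{u_j}{k_j}+\frac{1-u_j}{k_j+1}\Bigr)\Bigr)=C-\sum_jp_j.
\end{align}

Fourth, $G$ is piecewise affine with slope at most $F(k(C))$.
While $k$ is constant, each $Cu_j$ is affine in $C$ with slope $-k_j$.
Hence every bounded range of $C$ splits into finitely many intervals such that, on each of them, $k$ is constant and one fixed listing of the indices $1,\dots,a$ makes the $u_j$ nonincreasing.
Consider one such interval, and let $B_j$ be the set of indices listed before $j$.
Define
\begin{align*}
	\psi(S)=X(k)-X(k-\one_S),&&\gamma_j=\psi(B_j\cup\{j\})-\psi(B_j).
\end{align*}
Each $S_\theta$ is an initial segment of the list, so $\psi(S_\theta)=\sum_{j\in S_\theta}\gamma_j$.
Consequently,
\begin{align*}
	G(C)=CX(k)-\sum_jCu_j\gamma_j,&&\text{so}&&G'(C)=X(k)+\sum_jk_j\gamma_j.
\end{align*}
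For $j\notin B$, the difference $\psi(B\cup\{j\})-\psi(B)$ equals $X(k-\one_B)-X(k-\one_B-e_j)$.
By~\eqref{eq:super}, it does not decrease when $B$ shrinks.
For every set $A$ of indices we thus get, by telescoping,
\begin{align*}
	\sum_{j\in A}\gamma_j\leq\sum_{j\in A}\Bigl(\psi\bigl((B_j\cap A)\cup\{j\}\bigr)-\psi(B_j\cap A)\Bigr)=\psi(A).
\end{align*}
The index $j$ belongs to exactly $k_j$ of the sets $A_i$ from Lemma~\ref{lem:identity}.
By that lemma,
\begin{align*}
	G'(C)=X(k)+\sum_{i\geq1}\sum_{j\in A_i}\gamma_j\leq X(k)+\sum_{i\geq1}\psi(A_i)=F(k).
\end{align*}

Together, the four properties give $C-\sum_jp_j\leq G(C)\leq\int_0^CF(k(c))\,dc$ for all $C\geq C_0$.
In other words,
\begin{align*}
	\int_0^C\Pr[\cost_\prec(p_1,\dots,p_a)>c]\,dc\leq\sum_jp_j.
\end{align*}
For large $C$ the left side is the expected cost.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:embedding}]
We assign a random positive integer $c(x)$ to each node $x$ of $t$.
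For a leaf let $c(x)=1$.
For a node $x$ with children $y_1<\dots<y_a$ at depth $\ell$ let
\begin{align*}
	c(x)=\cost_{\prec_\ell}(c(y_1),\dots,c(y_a)).
\end{align*}
The numbers $c(y_j)$ depend only on $\prec_{\ell+1},\dots,\prec_h$.
Conditioning on these orders and applying Lemma~\ref{lem:key}, we get $\Ex\,c(x)\leq\sum_j\Ex\,c(y_j)$.
Hence the root $x_0$ satisfies $\Ex\,c(x_0)\leq|t|$.
By Markov's inequality, $c(x_0)\geq N+1$ has probability at most $|t|/(N+1)$.

Suppose that $c(x_0)\leq N$.
We embed $t$ from the root down, keeping the invariant that a node $x$ is mapped to a tuple whose product $P$ satisfies $P\cdot c(x)\leq N$.
The root goes to the empty tuple.
Given the image of $x$, choose $i_1\prec_\ell\dots\prec_\ell i_a$ with $i_jc(y_j)\leq c(x)$, and map $y_j$ to the image of $x$ extended by $i_j$.
This preserves both the order of siblings and the invariant.
\qed\end{proof}

\begin{corollary}\label{cor:zeta}
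Let $n,h\geq1$, let $s>1$, and let $N=\floor{n(1+1/s)}$.
Then $\Dd(N,h)$ is $n$-universal with probability $1/(s+1)$ and has width at most $e\cdot n^s\zeta(s)^h$.
\end{corollary}

\begin{proof}
We have $n/(N+1)\leq s/(s+1)$.
Moreover, $g(N,h)$ is at most the sum of $(N/(i_1\cdots i_h))^s$ over all $h$-tuples of positive integers.
This sum is $N^s\zeta(s)^h$, and $N^s\leq e\cdot n^s$.
\qed\end{proof}

For lower bounds we restate the argument of~\cite{fijalkow,CDFJLP} in a form that can be averaged.
A tree is \emph{regular} if any two nodes of equal depth have equally many children.
Regular trees of height $h$ correspond to $h$-tuples of positive integers, so $g(n,h)$ of them have width at most $n$.

\begin{lemma}\label{lem:regular}
Exactly $|T|$ regular trees embed into any given tree $T$.
\end{lemma}

\begin{proof}
We use induction on the height $h$, the case $h=0$ being trivial.
Let $T_1,\dots,T_b$ be the subtrees rooted at the children of the root.
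For a regular tree $t$ of height $h-1$, let $r(t)$ be the number of indices $i$ such that $t$ embeds into $T_i$.
The regular tree made of $a$ copies of $t$ below a new root embeds into $T$ if and only if $a\leq r(t)$.
So the number we seek is $\sum_tr(t)$, which equals $\sum_i|T_i|$ by the induction hypothesis.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:width}]
(a) If $T$ is $n$-universal with probability $1/2$, then the expected number of regular trees embedding into $T$ is at least $g(n,h)/2$.
So the first inequality follows from Lemma~\ref{lem:regular}.
The second follows from Theorem~\ref{thm:embedding}.
For the third, take a tuple with product in $(n,2n]$ and replace its first entry $i\geq2$ by $\floor{i/2}$.
The result has product at most $n$.
Together with the position and the parity of $i$, it determines the original tuple.

(b) Let $\lambda=\log_2(2h+1)$ and $\Delta=\floor{M/(K\lambda)}$.
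By telescoping and by (a),
\begin{align*}
	\sum_{n=M}^{2M-1}\log_2\frac{g(n+\Delta,h)}{g(n,h)}=\sum_{r=0}^{\Delta-1}\log_2\frac{g(2M+r,h)}{g(M+r,h)}\leq\Delta\lambda\leq\frac MK.
\end{align*}
All terms are nonnegative, so $g(n+\Delta,h)\leq2g(n,h)$ with at most $M/K$ exceptions.
The tree $\Dd(n+\Delta,h)$ is $n$-universal with probability $q$, where $1/q=1+n/(\Delta+1)\leq1+2K\lambda$.
Outside the exceptions, \eqref{eq:glue} gives $\rho(n,h)\leq(2+2K\lambda)\cdot2g(n,h)\leq8K\lambda\cdot g(n,h)$.

(c) Corollary~\ref{cor:zeta} and~\eqref{eq:glue} give, for every $s>1$,
\begin{align}\label{eq:rankin}
	\rho(n,h)\leq e\ceil{s+1}\cdot n^s\zeta(s)^h.
\end{align}
Let $s$ attain the minimum in the definition of $\varphi(\delta)$; it exists because the minimised function tends to infinity at both ends of $(1,\infty)$.
By~\eqref{eq:rankin} and (a), it remains to bound $g(n,h)$ from below.
Let $Y_1,Y_2,\dots$ be independent, with $\Pr[Y_\ell=i]=i^{-s}/\zeta(s)$.
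The derivative of the minimised function vanishes at $s$, which means that $\Ex\log_2Y_\ell=1/\delta$.
Fix $\varepsilon\in(0,1/2)$ and let $h'=\floor{(1-\varepsilon)h}$.
By the law of large numbers, for large $n$ the product $Y_1\cdots Y_{h'}$ lies in $[n^{1-2\varepsilon},n]$ with probability at least $1/2$.
Each tuple with such a product has probability at most $n^{-s(1-2\varepsilon)}\zeta(s)^{-h'}$.
Hence $g(n,h)\geq g(n,h')\geq\frac12n^{s(1-2\varepsilon)}\zeta(s)^{h'}$, and $\varepsilon$ can be arbitrarily small.

(d) Take $s=\log_2(h/\log_2n)$.
Then $s\leq\log_2n$ and $s\to\infty$.
Thus $\zeta(s)=1+(1+o(1))2^{-s}$, and
\begin{align}\label{eq:zeta-power}
	\zeta(s)^h\leq\exp\bigl((1+o(1))\log_2n\bigr)=n^{\log_2e+o(1)}.
\end{align}
Since $\log_2e<1.45$, the claim follows from~\eqref{eq:rankin}.
\qed\end{proof}

\section{Using random trees}

Our algorithm runs the lifting algorithm over $\Dd(N,d/2)$.
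To choose $N$, we need to know how wide a tree a single game requires.
The following is a version of a lemma of Jurdzi\'nski and Lazi\'c~\cite[Lemma~3]{JL}, whose effect on the running time was stressed by Parys and Wi\k{a}cek~\cite{PW}.
We have one leaf more than they do, because our progress measures do not use inner nodes as values.

\begin{lemma}\label{lem:eta}
If a game has $\eta$ vertices of odd priority, then there is a progress measure, into a tree of width at most $\eta+1$, whose domain is the winning set of Even.
\end{lemma}

\begin{proof}
Among the progress measures provided by Lemma~\ref{lem:known}(b), take one, $\mu$, whose tree $t$ has the fewest nodes.
Let $y$ be a node whose immediate left sibling is $x$.
Merge $x$ and $y$ into one node, concatenating their lists of children.
The only relations $x'\to_py'$ lost in this way are those where $p$ is odd and the ancestors of $x'$ and $y'$ at depth $\lev(p)$ are $y$ and $x$.
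By minimality, there is therefore a vertex $v$ of odd priority such that $y$ is the ancestor of $\mu(v)$ at depth $\lev(\pi(v))$.
As $v$ determines $y$, at most $\eta$ nodes have a left sibling.
In any tree, the number of such nodes is the width minus one.
\qed\end{proof}

Next, we check that the random tree does not have to be stored explicitly.

\begin{lemma}\label{lem:operations}
For $N\geq2$, one can sample $\Dd(N,h)$ in time and space $\Oo(hN)$ so that each leaf operation takes time $\Oo(\log^2(N+h))$.
\end{lemma}

\begin{proof}
A \emph{search} in an array asks for the nearest position, in a given direction from a given place, that holds a value at most $b$.
A balanced binary tree of range minima supports searches in logarithmic time after linear preprocessing.
For each $\ell$ we store the list of $1,\dots,N$ in the order $\prec_\ell$, which is a uniformly random permutation, and the inverse of this list.
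We also store two arrays indexed by $\ell$, where $\min\emptyset=\infty$:
\begin{align*}
	\alpha_\ell=\min\{i\leq N:i\prec_\ell1\},&&\beta_\ell=\min\{i\leq N:1\prec_\ell i\}.
\end{align*}
A node is represented by its depth and by its entries greater than $1$, with their positions.
There are at most $\log_2N$ such entries, so comparing two leaves takes time $\Oo(\log N)$.

The children of a node at depth $\ell-1$ with product $P$ are its extensions by $i\leq b$, where $b=\floor{N/P}$.
One search finds the leftmost child, or the next sibling of a given child.
The leftmost child differs from the extension by $1$ if and only if $\alpha_\ell\leq b$.
Hence we reach the leftmost leaf below a node by repeatedly searching in $\alpha$ for the next such level and taking the leftmost child there.
Each round at least halves $b$, so $\Oo(\log N)$ searches suffice.

It remains to find the leftmost $x$ with $x\to_py$.
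Let $\hat y$ be the ancestor of $y$ at depth $\lev(p)$.
For even $p$, the answer is the leftmost leaf below $\hat y$.
For odd $p$, we find the deepest ancestor of $\hat y$, possibly $\hat y$ itself, that has a right sibling.
The answer is the leftmost leaf below its next sibling, and there is no answer if no such ancestor exists.
To find this ancestor, we test each entry of $\hat y$ greater than $1$ by one search.
Along a maximal run of entries equal to $1$ the value $b$ is constant, so one search for $\beta_\ell\leq b$ tests the whole run.
Again there are $\Oo(\log N)$ searches.
\qed\end{proof}

We arrive at our main algorithmic result.

\begin{theorem}\label{thm:algorithm}
Given a parity game with $n$ vertices, $m$ edges, and $d$ priorities, and a parameter $1<s\leq n$, one can find the winning sets with probability at least $1/2$ in time
\begin{align*}
	\Oo\bigl(m\log^2n\cdot s\cdot(n/2)^s\zeta(s)^{d/2}\bigr).
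\end{align*}
One can also find the winning sets and positional winning strategies without error, in expected time given by the same bound with $n^s$ in place of $(n/2)^s$.
In particular:
\begin{compactenum}[(a)]
\item	for a constant $\delta>0$ and $d\leq2\delta\log_2n$, the error-free algorithm takes expected time $\Oo(mn^{\varphi(\delta)}\log^2n)$, which is $\Oo(mn^{2.2})$ for $d\leq\log_2n$;
\item	for $d=\omega(\log n)$, the bounded-error algorithm takes time
	\begin{align*}
		\Oo\Bigl(m\cdot n^{0.45+\log_2(d/\log_2n)}\cdot\frac1d\Bigr).
	\end{align*}
\end{compactenum}
\end{theorem}

\begin{proof}
By passing to the dual game if necessary, as in~\cite{JL,PW}, we ensure that at most $n/2$ vertices have odd priority.
Let $h=d/2$ and $n'=\floor{n/2}+1$.
Lemma~\ref{lem:eta} gives a progress measure on the winning set of Even into a tree $t$ with $|t|\leq n'$.
The tree $t$ depends only on the game.

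Let $N=\floor{n'(1+1/s)}$.
We run the lifting algorithm over $\ceil{s+1}$ independent samples of $\Dd(N,h)$ and return the largest domain found.
By Lemma~\ref{lem:known}, each domain is contained in the winning set of Even, and equals it whenever $t$ embeds into the sample.
By Corollary~\ref{cor:zeta}, this happens at least once with probability at least $1-1/e$.
The error is one-sided, so it decreases exponentially under repetition.

Since $g(N,h)\geq1+h(N-1)$ and $N\geq2$, sampling takes time $\Oo(g(N,h))$.
By Lemma~\ref{lem:operations}, one run thus takes time $\Oo(m\log^2n\cdot g(N,h))$.
The first bound follows from Corollary~\ref{cor:zeta}, because $(n')^s\leq e^2(n/2)^s$ for $s\leq n$.

For the error-free algorithm we take $n'=n+1$ and apply the procedure both to the game and to its dual.
We repeat this until the two returned sets cover $V$, which happens in each round with probability at least $1/4$.
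At that point the sets are the winning sets, and the progressive edges give the strategies.

For (a), choose $s$ attaining $\varphi(\delta)$; note that $\varphi(1/2)\leq\frac32+\frac12\log_2\zeta(\frac32)<2.193$.
For (b), choose $s=\log_2(d/\log_2n)-1$, so that
\begin{align*}
	(n/2)^s=n^{\log_2(d/\log_2n)-1}\cdot\frac{2\log_2n}{d}.
\end{align*}
We conclude by~\eqref{eq:zeta-power}, as $\log_2e-1<0.45$ leaves room for the logarithmic factors.
\qed\end{proof}

\begin{remark}
The table below lists exponents $c$ in running times of the form $mn^{c+o(1)}$, rounded up.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccccc}
$d/\log_2n$ & $1$ & $2$ & $4$ & $8$ & $16$\\\hline
succinct progress measures~\cite{JL} & $2.38$ & $3.00$ & $3.76$ & $4.61$ & $5.53$\\
Theorem~\ref{thm:algorithm} & $2.20$ & $2.72$ & $3.35$ & $4.07$ & $4.92$\\
value of $s$ used & $1.5$ & $2$ & $2.5$ & $3$ & $4$
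\end{tabular}
\end{center}
Taking $s=36$ shows that our bound stays below the $n^{40}$ of~\cite{comin} for $d\leq2^{37}\log_2n$.
For $d=\omega(\log n)$ the polynomial-time algorithms are asymptotically faster, so there Theorem~\ref{thm:algorithm}(b) improves only on the algorithms based on universal trees.
\end{remark}

\section{Smaller trees do not suffice}

We now show that the bound $\floor{n/2}+1$ used above is exact.
Say that a tree $T$ \emph{solves} a game if the lifting algorithm over $T$ returns the winning set of Even.

\begin{theorem}\label{thm:necessity}
Let $T$ be a random tree of height $d/2$ whose distribution does not depend on the game, and let $0<q\leq1$.
The following are equivalent:
\begin{compactenum}[(i)]
\item	each game with $n$ vertices, priorities in $\{1,\dots,d\}$, and at most $n/2$ vertices of odd priority is solved by $T$ with probability at least $q$;
\item	$T$ is $(\floor{n/2}+1)$-universal with probability $q$.
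\end{compactenum}
\end{theorem}

Fixed trees are covered by the case $q=1$.
For $q=1/2$, the least expected width of a tree satisfying (i) is thus $\rho(\floor{n/2}+1,d/2)$, which is described by Theorem~\ref{thm:width}.
The proof adapts the idea of Czerwi\'nski et al.~\cite{CDFJLP} of encoding a tree in a graph.
The point is that, with priorities in vertices, two vertices per leaf are enough.

\begin{lemma}\label{lem:graph}
For every tree $t$ of height $d/2$ with $|t|\geq2$ there is a game $H_t$ with $|t|-1$ vertices of odd priority and at most $|t|-1$ vertices of even priority, all owned by Odd, such that
\begin{compactitem}
\item	the largest priority on every cycle of $H_t$ is even, and
\item	if a progress measure into $T$ is defined on all of $H_t$, then $t$ embeds into $T$.
\end{compactitem}
\end{lemma}

\begin{proof}
For each node $x$ of $t$ we define a graph $H_x$, which is either empty or has a distinguished vertex $w_x$.
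For a leaf, $H_x$ is empty.
If $x$ has a single child $y$, then $H_x=H_y$, with the same distinguished vertex.
Suppose that $x$ has depth $\ell$ and children $y_1<\dots<y_a$, where $a\geq2$.
We take the disjoint union of the graphs $H_{y_j}$.
We add a vertex $w_x$ of priority $d-2\ell$, vertices $o_2,\dots,o_a$ of priority $d-2\ell-1$, and the edges of the cycle
\begin{align*}
	w_x,\ w_{y_a},\ o_a,\ w_{y_{a-1}},\ o_{a-1},\ \dots,\ o_2,\ w_{y_1},\ w_x,
\end{align*}
in which $w_{y_j}$ is skipped if $H_{y_j}$ is empty.
Let $H_t$ be the graph defined for the root.

The numbers $a-1$ sum to $|t|-1$ over all branching nodes, which gives both vertex counts.
Each $H_{y_j}$ is attached to the rest of $H_x$ only through $w_{y_j}$.
Hence every simple cycle is one of the added cycles, and its largest priority is that of $w_x$, which is even.

Let $\mu$ be a progress measure into $T$ defined on all of $H_t$; then all edges are progressive.
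Let $x$ have depth $\ell$, and let $H_x$ be nonempty.
The priorities in $H_x$ are at most $d-2\ell$, so the ancestor of $\mu(v)$ at depth $\ell$ does not increase along edges of $H_x$.
As $H_x$ is strongly connected, this ancestor is one node $z_x$, the same for all $v$ in $H_x$.
We prove by induction that the subtree of $t$ at $x$ embeds into the subtree of $T$ at $z_x$.

For a node with a single child this is immediate from the induction hypothesis.
Otherwise let $v_j=w_{y_j}$ if $H_{y_j}$ is nonempty.
If it is empty, let $v_j=o_j$ for $j\geq2$, and $v_1=w_x$.
Let $z_j$ be the ancestor of $\mu(v_j)$ at depth $\ell+1$; it is a child of $z_x$.
For $j\geq2$, the part of the cycle from $v_j$ to $v_{j-1}$ consists of the edge leaving $o_j$, possibly preceded by an edge leaving a vertex of smaller priority.
Hence $z_j>z_{j-1}$.
The subtree at $y_j$ embeds into the subtree at $z_j$: by induction if $H_{y_j}$ is nonempty, and because it is a path otherwise.
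These embeddings combine into the required one.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:necessity}]
Item (ii) implies (i) by Lemmata~\ref{lem:eta} and~\ref{lem:known}.
Conversely, trees of width $1$ embed into every tree of the same height, so let $2\leq|t|\leq\floor{n/2}+1$.
The game $H_t$ has at most $n$ vertices, of which at most $n/2$ have odd priority.
We pad it to $n$ vertices with self-loops of priority $2$.
Even wins everywhere, so by Lemma~\ref{lem:graph} the tree $t$ embeds into $T$ whenever $T$ solves this game.
\qed\end{proof}

The same graphs carry the lower bound of~\cite{CDFJLP} for separating automata over to priorities in vertices.
Here a nondeterministic safety automaton accepts an infinite word if it has an infinite run on it.

\begin{corollary}
Let $\mathcal A$ be a nondeterministic safety automaton over $\{1,\dots,d\}$ that accepts only priority sequences won by Even.
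Suppose that it accepts the priority sequence of every infinite path in every $n$-vertex game graph whose cycles all have an even largest priority.
Then $\mathcal A$ has at least as many states as the smallest $(\floor{n/2}+1)$-universal tree of height $d/2$ has leaves.
\end{corollary}

\begin{proof}
Keep only the states that occur in accepting runs.
Give them priority $0$, subdivide each transition by a vertex whose priority is its letter, and assign all vertices to Odd.
Even wins this game everywhere.
By Lemma~\ref{lem:known}(b) and monotonicity, the states can be mapped to leaves of a tree $T$ so that each transition with letter $p$ is mapped to a pair related by $\to_p$.
After pruning the branches that carry no state, $|T|$ is at most the number of states.

Let $2\leq|t|\leq\floor{n/2}+1$.
The priority sequence $p_0p_1\ldots$ of any infinite path in $H_t$ is accepted, so there are leaves $x_0\to_{p_0}x_1\to_{p_1}\cdots$ in $T$.
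Call the leftmost possible $x_0$ the \emph{value} of the path, and let $\mu(v)$ be the largest value of a path from $v$.
Given an edge $(v,u)$, prepend $v$ to a path from $u$ of value $\mu(u)$.
The new path yields leaves with $\mu(v)\geq x_0\to_{\pi(v)}x_1\geq\mu(u)$.
So $\mu$ is a progress measure, and $t$ embeds into $T$ by Lemma~\ref{lem:graph}.
\qed\end{proof}

\begin{remark}
For $d=(2\delta+o(1))\log_2n$, the exponent $\varphi(\delta)$ cannot be lowered even if the choice of the tree, and the choice between the game and its dual, may depend on the priorities of the vertices (but not on the edges or owners).
Give each priority to at least $\floor{n/d}$ vertices, and let $r=\floor{n/(2d)}$.
For any regular tree $t$ with $2\leq|t|\leq r$ whose root has one child, these vertices can host both $H_t$ and the game whose dual is $H_t$, with self-loops on the remaining vertices.
Success for either player then implies that $t$ embeds into $T$.
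By Lemma~\ref{lem:regular}, success probability $1/2$ requires $\Ex|T|\geq g(r,d/2-1)/2=n^{\varphi(\delta)-o(1)}$.
\end{remark}

\begin{remark}
All our upper bounds use randomness, and we do not obtain a smaller fixed universal tree.
Theorem~\ref{thm:embedding} does restrict the ways of proving lower bounds for such trees.
For every distribution on trees of height $h$ and width at most $n$, some tree of width $g(2n,h)$ contains at least half of the probability mass.
An argument that applies to every tree containing half of one fixed hard distribution therefore cannot give more than $g(2n,h)$.
\end{remark}

\begin{thebibliography}{16}

\bibitem{calude}
Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.:
Deciding parity games in quasipolynomial time. In: STOC (2017)

\bibitem{comin}
Comin, C.:
Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)

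\bibitem{CDFJLP}
Czerwi\'nski, W., Daviaud, L., Fijalkow, N., Jurdzi\'nski, M., Lazi\'c, R., Parys, P.:
Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In: SODA (2019). arXiv:1807.10546

\bibitem{edmonds}
Edmonds, J.:
Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach (1970)

\bibitem{EJ91}
Emerson, E.A., Jutla, C.S.:
Tree automata, mu-calculus and determinacy. In: FOCS (1991)

\bibitem{EJS01}
Emerson, E.A., Jutla, C.S., Sistla, A.P.:
On model checking for the $\mu$-calculus and its fragments. Theor. Comput. Sci. 258 (2001)

\bibitem{fijalkow}
Fijalkow, N.:
An optimal value iteration algorithm for parity games. arXiv:1801.09618 (2018)

\bibitem{GL}
Goldberg, M., Lifschitz, E.:
On minimal universal trees. Matematicheskie Zametki 4 (1968)

\bibitem{HJP}
Hausmann, D., Jurdzi\'nski, M., Piterman, N.:
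Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500 (2026)

\bibitem{Jur00}
Jurdzi\'nski, M.:
Small progress measures for solving parity games. In: STACS (2000)

\bibitem{JL}
Jurdzi\'nski, M., Lazi\'c, R.:
Succinct progress measures for solving parity games. In: LICS (2017). arXiv:1702.05051

\bibitem{JMT}
Jurdzi\'nski, M., Morvan, R., Thejaswini, K.S.:
Universal algorithms for parity games and nested fixpoints. arXiv:2001.04333 (2020)

\bibitem{KL}
Koh, Z.K., Loho, G.:
Beyond value iteration for parity games: Strategy iteration with universal trees. arXiv:2108.13338 (2021)

\bibitem{lovasz}
Lov\'asz, L.:
Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer (1983)

\bibitem{PW}
Parys, P., Wi\k{a}cek, A.:
Improved complexity analysis of quasi-polynomial algorithms solving parity games. arXiv:2305.00308 (2023)

\bibitem{russo}
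Russo, L.:
On the critical percolation probabilities. Z. Wahrscheinlichkeitstheorie verw. Gebiete 56 (1981)

\end{thebibliography}

\end{document}
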